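# Multiple Shooting at the Entropy Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the solution of a fixed analytic differential equation can be parallelized across time. Let $h$ be its topological entropy, in bits per unit time, on a compact forward-invariant subset of $\mathbb R^d$. For every $\gamma>0$ we construct a *gated multiple shooting layer* that returns the solution at times $1,\dots,N$, to $N$ bits and from every initial condition, with $(h+\gamma)N$ sequential arithmetic operations and polynomial total work. Conversely, every arithmetic circuit with small constant error needs $(h/d-\gamma)N$ sequential operations, and $(h-\gamma)N$ for dissipative flows in three dimensions. Sublinear parallel time is therefore possible exactly when $h=0$, and for systems such as Lorenz's the optimal rate *equals* the entropy. We also show that $P$ processors running a numerically stable program with branching gain a factor $\Theta(\log P)$ on chaotic systems, and that Morse–Smale flows can be solved in $O(\log N)$ parallel time despite their saddles.

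## 1 Introduction

> *When a task cannot be partitioned because of sequential constraints, the application of more effort has no effect on the schedule.* (Brooks, 1975)

The *Multiple Shooting Layers* (MSLs) of Massaroli et al. (2021) replace time stepping by root finding in order to reduce the *span* of inference, that is, its longest chain of dependent operations. Their analysis gives the span of one iteration. It leaves open the span of the problem itself, and closes with the remark of Gear (1988) that differential equations offer little parallelism. We ask how much they offer.

Two kinds of answer are known. Kung (1976) proved that *exact* evaluation of a scalar rational recurrence of degree at least two can be accelerated by a constant factor at most, however simple its dynamics. Recent work links the conditioning of time-parallel root finding to contraction and Lyapunov exponents (Gonzalez et al., 2025; Lu et al., 2026). Neither determines what the best approximate algorithm can do on a given equation.

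**▪ One operation per bit of entropy.** We show that the governing quantity is the topological entropy $h$. The optimal span per unit time lies between $h/d$ and $h$ in every dimension. It equals $h$ for interval maps, dissipative planar diffeomorphisms and dissipative three-dimensional flows. The lower bounds are unconditional and apply to algorithms that know the vector field completely. The upper bound assumes neither contraction nor hyperbolicity.

**▪ Recycling shooting parameters across inputs.** The fixed point tracking of Massaroli et al. (2021) corrects a stored trajectory in one iteration, provided that the input does not change. We store a library of short trajectories and correct all of them in parallel. A rational gate selects those that suit the current input. Yomdin's reparametrization theory shows that the gates can be algebraically simple while the library grows only at the entropy rate. To leading order, the only sequential cost left is summation over the library.

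## 2 The Span of an Initial Value Problem

Consider the initial value problem
$$\dot z(t)=f(z(t)),\qquad z(0)=z_0,\qquad t\in[0,N],\tag{2.1}$$
with $f$ real analytic on an open subset of $\mathbb R^d$. Polynomial fields and networks with tanh or softplus activations qualify. Let $\phi_t$ be the flow, let $F=\phi_1$, and let $Z$ be a nonempty compact set with $F(Z)\subset Z$. Unless a flow is mentioned explicitly, $F$ may be any map analytic near $Z$ with $F(Z)\subset Z$. We call the system *dissipative* if $F(Z)\subset\operatorname{int}Z$.

An MSL returns the *shooting parameters* that solve $b_0=z_0$ and $b_{n+1}=F(b_n)$. We measure their cost in Kung's model. Throughout, $|\cdot|$ is the maximum norm and $\log$ has base 2.

> **Definition 1 (Span).** A *circuit* starts from the coordinates of $z_0$ and arbitrary real constants. Each of its operations applies $+,-,\times$ or $\div$ to two earlier values. Its *work* is the number of operations, and its *span* is the length of the longest chain of dependent operations. It has *accuracy* $\varepsilon$ if, for every $z_0\in Z$, it never divides by zero and returns $\hat b_1,\dots,\hat b_N$ with $|\hat b_n-F^nz_0|\le\varepsilon$. The least span of such a circuit is $D(N,\varepsilon)$.

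The circuit may depend on $F,Z,N,\varepsilon$, but not on $z_0$. The lower and upper *span rates* are
$$\sigma^-=\lim_{\varepsilon\to0}\liminf_{N\to\infty}\frac{D(N,\varepsilon)}N,\qquad \sigma^+=\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac{D(N,\varepsilon)}N.$$

Put $\operatorname{dist}_n(x,y)=\max_{0\le j\le n}|F^jx-F^jy|$. A set is *$(n,\varepsilon)$-separated* if $\operatorname{dist}_n>\varepsilon$ between any two of its points. Let $\operatorname{sep}(n,\varepsilon)$ be the largest size of such a subset of $Z$. The *topological entropy* is
$$h=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\tfrac1n\log\operatorname{sep}(n,\varepsilon).\tag{2.2}$$
Replacing $\limsup$ by $\liminf$ gives the same value (Walters, 1982, Chapter 7).

Fix $\rho_0\in(0,1]$ and $L\ge2$ such that $F$ is holomorphic and $L$-Lipschitz on every closed complex polydisc of radius $\rho_0$ centered in $Z$. Then $F^n$ is holomorphic and $L^n$-Lipschitz on the concentric polydisc of radius $\rho_0L^{-n}$, and $h\le d\log L$. Let $\Omega$ be a cube containing the 1-neighborhood of $Z$. Constants $C$ and $O(\cdot)$ may depend on $F$, $Z$ and a slack $\gamma>0$. They never depend on $N$ or on the block length $S$ introduced below.

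## 3 Realization of Gated Multiple Shooting Layers

### 3.1 Forward Model

We cut the horizon into *blocks* of length $S=mk\le N$. Each block is a multiple shooting problem with a constant number $m$ of sub-intervals of length $k$. Set
$$R=\rho_0L^{-k},\qquad \delta=RL^{-S}/48 .$$

**A library of trajectories.** A uniform grid of initial conditions would need about $L^{dS}$ points to provide every input with a good initial guess. By (2.2), about $2^{hS}$ well-chosen trajectories should suffice. However, the set of inputs that follow a given trajectory can be curved and exponentially thin, and testing membership seems to require solving (2.1). The next result replaces these sets by semialgebraic sets of bounded degree.

**Proposition 1 (Library).** *Let $\gamma>0$ and fix $m$ with $L^{d/m}\le2^{\gamma/2}$. For every $k\ge1$ there are $M\le C2^{(h+3\gamma)S}$ points $x_i\in Z$ and sets $Y_i\subset\mathbb R^d$, each the image of a closed $d$-cube under a polynomial map of degree at most $m$, such that:*

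*(a) every point of $Z$ is within $\delta$ of some $Y_i$;*

*(b) if $\operatorname{dist}(z,Y_i)\le4\delta$, then $F^nz$ is defined and $|F^nz-F^nx_i|\le R/4$ for $0\le n\le S$.*

**High-order direct iteration.** Let $J^j_x$ be the Taylor polynomial of $F^j$ at $x$ of total degree $N^2$. Given an input $z$, we correct the $i$-th stored trajectory by
$$b_{i,0}(z)=z,\qquad b_{i,ak+j}(z)=J^j_{F^{ak}x_i}\big(b_{i,ak}(z)\big),\qquad 0\le a<m,\ \ 1\le j\le k.\tag{3.1}$$
With degree 1 in place of $N^2$, this is one direct Newton iteration (Chartier and Philippe, 1993; Massaroli et al., 2021), started from the shooting parameters of $x_i$.

**Gating.** Call a polynomial *moderate* if its degree is $N^{O(1)}$ and its coefficients are bounded by $2^{N^{O(1)}}$. Call a rational function moderate if it is a quotient of moderate polynomials with denominator at least $2^{-N^{O(1)}}$ on $\mathbb R^d$. Sums and products of $N^{O(1)}$ moderate functions are moderate, as are compositions of $O(1)$ moderate polynomial maps. By forming all monomials and adding them in a tree, a moderate function can be evaluated with span $O(\log N)$ and work $N^{O(1)}$.

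**Proposition 2 (Gates).** *Let $\delta,\tau\in[2^{-N^{O(1)}},1]$. Let $Y\subset\mathbb R^d$ be a nonempty compact projection of a set defined by $O(1)$ polynomial inequalities of degree $N^{O(1)}$ in $O(1)$ variables. There is a moderate rational function $w\ge0$ such that, for $z\in\Omega$,*
$$\operatorname{dist}(z,Y)\le2\delta\ \Rightarrow\ w(z)\ge1,\qquad \operatorname{dist}(z,Y)>4\delta\ \Rightarrow\ w(z)\le\tau .$$

Let $w_i$ be the gate of $Y_i$. One block of the *gated MSL* returns
$$\Psi_n(z)=\frac{\sum_{i=1}^M w_i(z)\,b_{i,n}(z)}{\sum_{i=1}^M w_i(z)},\qquad 1\le n\le S,\tag{3.2}$$
and passes $\Psi_S(z)$ to the next block. The layer has no branches and is differentiable in its input.

### 3.2 Properties of Gated MSLs

**Span of the forward pass.** One block has span $\log M+O(\log N)$. If $S$ is a large multiple of $\log N$, the second term is small compared with $S$ while $M$ is still polynomial in $N$.

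**Theorem 1 (Inference at the entropy rate).** *For every $\gamma>0$ and all large $N$, there is a gated MSL with accuracy $2^{-N}$, span at most $(h+\gamma)N$, and work $N^{O(1)}$.*

**Optimality.** For an ergodic invariant probability measure $\mu$ on $Z$, let $h_\mu$ be its entropy and $u_\mu$ its number of positive Lyapunov exponents, counted with multiplicity. If $F$ is a diffeomorphism onto its image, as it is for a flow, put
$$\underline h=\max\Big\{\frac hd,\ \sup_\mu\frac{h_\mu}{u_\mu}\Big\},$$
where the supremum is over ergodic $\mu$ with $h_\mu>0$ and $\mu(\operatorname{int}Z)>0$. Otherwise put $\underline h=h/d$.

**Theorem 2 (Entropy is sequential).** *For every $\gamma>0$ there is $\varepsilon>0$ such that $D(N,\varepsilon)\ge(\underline h-\gamma)N$ for all large $N$.*

The lower bound allows constant error and unlimited work. The upper bound has exponentially small error and polynomial work. Together they give our main result.

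**Corollary 1 (Span equals entropy).** *For every analytic system, $h/d\le\sigma^-\le\sigma^+\le h$. In particular, $D(N,\varepsilon)=o(N)$ for every $\varepsilon>0$ if and only if $h=0$. Moreover,*
$$\sigma^-=\sigma^+=h$$
*if $d=1$, if $F$ is a dissipative planar diffeomorphism, or if $F$ is the time-one map of a dissipative flow in $\mathbb R^3$.*

The proofs are in Appendix A. Appendix B shows that both ends of $[h/d,h]$ occur. It also shows that Theorem 1 fails for $C^r$ vector fields with $r$ finite, and fails without division.

**Numerical scaling.** Practical solvers also branch, call activation functions and form long sums. To include these operations, consider a *program* on $P$ processors with precision $\beta=N^{O(1)}$. In each *round*, every processor applies one scalar primitive to affine combinations of the input and of all values from earlier rounds. The outputs are affine combinations as well. A primitive is either

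- the comparison $\mathbf 1[x>0]$ on the domain $[-2^\beta,2^\beta]$, or
- a function that, on its domain, is within $2^{-\beta}$ of a rational function of degree $\beta^{O(1)}$ with nonvanishing denominator.

The second class contains $\times$ and $\div$, the exponential on $[-\beta,\beta]$, and ReLU and tanh on $[-2^\beta,2^\beta]$ (by Lemma 2 below and Taylor's formula). It also contains any fixed analytic function on a fixed compact set (Siciak, 1962). A processor may thus evaluate a coordinate of $f$, of the exact flow $F$, or of their Jacobians in one round.

The program has *stable accuracy* $\varepsilon$ if the following holds for every $z_0\in Z$. However the arguments and results of the primitives are perturbed, each by at most $2^{-\beta}$, all arguments stay in their domains and the outputs are within $\varepsilon$ of $Fz_0,\dots,F^Nz_0$.

**Theorem 3 (Logarithmic speedup).** *For every $\gamma>0$ there are $\varepsilon,C>0$ such that the following holds for large $N$ and $P\le2^N$.*

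*(i) Every program with stable accuracy $\varepsilon$ takes at least $\dfrac{(\underline h-\gamma)N}{\log P+O(\log N)}$ rounds. The implied constant depends on the exponents in the definition of a program.*

*(ii) If $P\ge N^C$, some program using only $\exp$, $\ln$ and $\div$ has stable accuracy $2^{-N}$ and takes at most $\dfrac{4(h+\gamma)N}{\log P}+8$ rounds.*

Stepping through time with the exact flow takes $N$ rounds. When $h>0$, the optimal speedup over it is therefore $\Theta(\log P)$ throughout $N^C\le P\le2^N$.

## 4 Applications

### 4.1 Chaotic Flows and Recurrences

The Lorenz system has a trapping ellipsoid for all positive values of its parameters. By Corollary 1 its span rate equals its topological entropy at each of these values, whether or not the attractor has any hyperbolic structure.

For the logistic recurrence $F(z)=az(1-z)$ on $[0,1]$, Kung's bound says that exact evaluation needs span at least $N$ for every $a\in(0,4]$. Approximate evaluation follows the bifurcation diagram instead. Its span rate is $0$ up to the Feigenbaum parameter $a\approx3.5699$. It is $\log\frac{1+\sqrt5}2\approx0.694$ in the period-three window, and it reaches Kung's value $1$ at $a=4$.

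### 4.2 Limit Cycles and Gradient Flows

Multistable and oscillating systems typically contain saddles or repellers, so they are not globally contracting. For a large class of them the bound $o(N)$ improves to a logarithm.

**Theorem 4 (Logarithmic span).** *Let $F=\phi_1$, and let $\Gamma\subset Z$ be a finite union of hyperbolic equilibria and hyperbolic periodic orbits. Suppose that for every neighborhood $U$ of $\Gamma$,*
$$\sup_{z\in Z}\#\{n\ge0:F^nz\notin U\}<\infty .\tag{4.1}$$
*Then there are circuits with accuracy $1/N$, span $O(\log N)$ and work $N^{O(1)}$.*

By compactness, (4.1) holds whenever some continuous function is nonincreasing along orbits and strictly decreasing outside $\Gamma$. This covers gradient flows of Morse functions and Morse–Smale flows in a trapping region. The Van der Pol oscillator used by Massaroli et al. (2021) is an example. The guarantee includes inputs on the stable manifolds of saddles, where the Lyapunov exponent is positive.

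### 4.3 Changing Inputs and Parameters

Let $f_\theta(z)$ be jointly analytic, with $\theta$ in a compact set and $Z$ forward invariant for every $\theta$. Append the equation $\dot\theta=0$. Each ergodic measure of the extended system is carried by a single $\theta$, so its entropy is $\sup_\theta h(f_\theta)$ by the variational principle. Theorem 1 then gives a single layer with span $(\sup_\theta h(f_\theta)+\gamma)N$ that is valid for all inputs and all parameters. As far as span is concerned, recycling shooting parameters needs neither a fixed batch nor a small learning rate.

## 5 Related Work

**Parallel-in-time integration.** Nievergelt (1964) already integrated from many trial states and interpolated between them. Our library is a descendant of that idea. Newton-based shooting (Chartier and Philippe, 1993), parareal (Lions et al., 2001) and DEER (Lim et al., 2024) refine a single guess. Gonzalez et al. (2025) and Lu et al. (2026) prove that the underlying residual is well conditioned under uniform contraction and badly conditioned along exponentially unstable orbits. Theorems 1 and 4 show that such instability does not by itself force a large span. Our lower bounds concern the orbit through a prescribed point, so they do not restrict methods that only seek some trajectory with a small residual.

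**Depth in circuits and neural models.** The degree bound in Theorem 2 is Kung's (1976). Oscillation counts for iterated interval maps are the basis of the depth separations of Telgarsky (2016) and Chatziafratis et al. (2020). The closest earlier lower bound is that of Bu et al. (2020). They bound the entropy of a one-dimensional network of depth $D$ and width $P$ by $O(D\log P)$ for ReLU units, with an additional term $O(D^2)$ for piecewise polynomial units. The same term limits algebraic lower bounds with branching to square-root order (Montaña and Pardo, 1993; Mulmuley, 1999). Theorem 3 removes it for stable programs, using rational approximation of units as in Telgarsky (2017). On the constructive side, Sanford and Chatziafratis (2022) give small shallow networks for unimodal maps in the period-doubling regime. We know of no earlier entropy upper bound on span for general analytic systems.

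**Smooth dynamics.** Lemma 1 is due to Yomdin (1987) and Gromov (1987); see also Buzzi (1997). Yomdin (2014) surveys its uses in dynamics and approximation. Lemma 4 adapts the argument of Newhouse (1988) that entropy is visible on discs of the unstable dimension. Lemma 2 is the construction of Newman (1964), and the charts used for Theorem 4 come from the boundary value problem of Shilnikov (1967).

## 6 Conclusion

The sequential cost of an analytic initial value problem is governed by its topological entropy, and a multiple shooting layer attains the entropy rate. The result concerns unit-cost real arithmetic with precomputed constants, whose construction we do not charge. In Theorem 1 these constants describe the flow over time $O(\log N)$ only. The exponent of the work grows with the dimension and with $1/\gamma$, so we do not propose the layer as a practical solver. Two questions remain open: the exact rate when there are several unstable directions, and the possible orders of growth at zero entropy.

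> *It may happen that small differences in the initial conditions produce very great ones in the final phenomena.* (Poincaré, 1908)

---

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

Let $\|\psi\|_r$ be the supremum of the absolute values of all partial derivatives of $\psi$ of orders $1,\dots,r$. We use the *algebraic lemma* (Gromov, 1987; a full proof is in Pila and Wilkie, 2006):

> A semialgebraic set $X\subset[-1,1]^{2d}$ of dimension at most $d$ is the union of the images of at most $K$ maps $\chi:(0,1)^d\to X$ of class $C^r$ with $\|\chi\|_r\le1$. The number $K$ depends only on $d$, $r$, and the number and degrees of the polynomials defining $X$.

Its dynamical consequence is standard. We include the derivation in the form that we need.

**Lemma 1 (Yomdin, Gromov).** *Let $L^{d/r}\le2^{\gamma/2}$. There are $\rho,C>0$ such that, for all $x\in Z$ and $S\ge1$, the set $\{y\in Z:\operatorname{dist}_S(x,y)\le\rho\}$ is covered by the images of at most $C2^{\gamma S}$ maps $\psi:(0,1)^d\to\mathbb R^d$ satisfying*
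$$\|\psi\|_r\le1,\qquad \|F^n\circ\psi\|_1\le1,\qquad |F^n\circ\psi-F^nx|\le\rho_0/2\qquad(0\le n\le S).$$

*Proof.* Here $K$ denotes constants depending only on $d$ and $r$. For an integer $\ell$ chosen below, put
$$g_i(v)=\rho^{-1}\big(F^\ell(F^{i\ell}x+\rho v)-F^{(i+1)\ell}x\big),\qquad |v|\le d+1 .$$
Derivatives of $g_i$ of order $s\ge2$ are $O_\ell(\rho^{s-1})$, uniformly in $x$ and $i$. We can therefore choose $\rho$, depending on $\ell$, so that $(d+1)\rho L^\ell\le\rho_0/2$ and $\|g_i\|_r\le L^\ell$.

Let $V$ be the set to be covered, in the coordinate $v=(y-x)/\rho$. Call $\omega:(0,1)^d\to\mathbb R^d$ an *$i$-chart* if, for every $j\le i$, the map $\omega_j=g_{j-1}\circ\dots\circ g_0\circ\omega$ satisfies $|\omega_j|\le d+1$ and $\|\omega_j\|_r\le1$. The set $V$ is covered by $3^d$ translations, which are 0-charts.

Let $\omega$ be an $i$-chart with $(i+1)\ell\le S$. By the chain rule, $G=g_i\circ\omega_i$ has $\|G\|_r\le KL^\ell$. Cover $(0,1)^d$ by at most $KL^{\ell d/r}$ open subcubes of side $L^{-\ell/r}$, and rescale each to the unit cube. The derivatives of $G$ of order $r$ are now at most $K$. Hence $G=p+e$, where $p$ is a polynomial of degree less than $r$ and $|e|,\|e\|_r\le K$.

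Parameters of points of $V$ satisfy $|G|\le1$, and thus $|p|\le K+1$. Apply the algebraic lemma to the graph of $p/(K+1)$ over $\{|p|\le K+1\}$. This covers those parameters by at most $K$ maps $\chi$ with $\|\chi\|_r,\|p\circ\chi\|_r\le K$. By the chain rule, $\|G\circ\chi\|_r\le K$ and $\|\omega_j\circ\chi\|_r\le K$ for all $j\le i$. A further covering by at most $K$ rescaled subcubes reduces these norms to 1. Discard the pieces that miss $V$. On each remaining piece $|G|\le1$ somewhere, so $|G|\le d+1$ everywhere. These pieces are $(i+1)$-charts.

After $\lfloor S/\ell\rfloor$ steps we have at most $3^d(KL^{\ell d/r})^{S/\ell}$ charts. Choose $\ell$ with $K^{1/\ell}\le2^{\gamma/2}$ and take $\psi=x+\rho\omega$. At times that are not multiples of $\ell$, the required bounds follow from $(d+1)\rho L^\ell\le\rho_0/2$. ∎

*Proof of Proposition 1.* Apply Lemma 1, with $r=m+1$, at every point of a maximal $(S,\rho)$-separated subset of $Z$. Since $\rho$ is fixed, there are at most $C2^{(h+\gamma)S}$ such points. The resulting maps $\psi$ cover $Z$.

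Cover the domain of each $\psi$ by open subcubes $Q$ of side $cL^{-k}$. This multiplies the count by at most $CL^{dk}\le C2^{\gamma S}$. On $Q$, the Taylor polynomial $p$ of $\psi$ of degree $m$ has error at most $Kc^{m+1}L^{-(m+1)k}$. Since $\delta=\rho_0L^{-(m+1)k}/48$, a small constant $c$ ensures both
$$|\psi-p|\le\delta\ \text{ on }Q\qquad\text{and}\qquad dcL^{-k}\le R/8 .$$
For each piece with $\psi(Q)\cap Z\ne\emptyset$, pick $x_i$ in this intersection and set $Y_i=p(\overline Q)$. This gives (a) and the bound on $M$.

If $\operatorname{dist}(z,Y_i)\le4\delta$, then $|z-y|\le6\delta$ for some $y\in\psi(Q)$. The orbit of $y$ stays within $\rho_0/2$ of $Z$ up to time $S$. By induction on $n\le S$, the point $F^nz$ is defined and $|F^nz-F^ny|\le6\delta L^n\le R/8$. Finally, $\|F^n\circ\psi\|_1\le1$ gives $|F^ny-F^nx_i|\le R/8$. This proves (b). ∎

### A.2 Proof of Proposition 2

**Lemma 2 (Newman).** *Let $0<\kappa\le1\le B$, and let $\nu\ge1$ be an integer. Put $I=\lceil\log(2B/\kappa)\rceil$ and*
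$$a(y)=\prod_{i=0}^I(y+2^i\kappa),\qquad H(x)=\frac{a(x-\kappa)^{2\nu}}{a(x-\kappa)^{2\nu}+a(\kappa-x)^{2\nu}} .$$
*On $\mathbb R$, the denominator is at least $\kappa^{2\nu(I+1)}$ and $0\le H\le1$. Moreover, $H\le9^{-\nu}$ on $[-B,0]$ and $H\ge1-9^{-\nu}$ on $[2\kappa,B]$.*

*Proof.* For $y\ge0$ we have $a(y)\ge\kappa^{I+1}$, and every factor $|2^i\kappa-y|/(2^i\kappa+y)$ is at most 1. If $\kappa\le y\le2B$, some $i\le I$ has $2^i\kappa\le y\le2^{i+1}\kappa$. Its factor is at most $1/3$, so $|a(-y)|\le a(y)/3$. ∎

We also use the theorem of Warren (1968): $s\ge u$ polynomials of degree at most $\Delta$ on $\mathbb R^u$ realize at most $(4e\Delta s/u)^u$ sign vectors in $\{\pm1\}^s$.

*Proof of Proposition 2.* Let $A=\{z:\operatorname{dist}(z,Y)\le3\delta\}$. Quantifier elimination in a fixed number of variables has polynomial complexity (Basu et al., 2006, Chapter 11). Membership in $A$ is therefore determined by the signs of $s=N^{O(1)}$ nonzero polynomials $g_j$ of degree $N^{O(1)}$. Scale each so that its largest coefficient has modulus 1. Let $\Sigma\subset\{\pm1\}^s$ consist of the strict sign vectors realized in $A$. By Warren's theorem, $|\Sigma|=N^{O(1)}$.

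The soft step $H$ is unreliable near the zeros of the $g_j$, so we test several nearby points. Let $g=\prod_jg_j$ have degree $\Delta$, and let $V=\{0,1/\Delta,\dots,1\}^d$. Gelfond's inequality (Bombieri and Gubler, 2006, Lemma 1.6.11) shows that $g$ has a coefficient of modulus at least $2^{-d\Delta}$. For $z\in\Omega$, the Lagrange polynomials of the grid $z+\delta V$ have coefficients at most $(C\Delta/\delta)^{d\Delta}$. Hence $|g(z+\delta v)|\ge2^{-N^{O(1)}}$ for some $v\in V$. All $|g_j|$ are bounded on $\Omega+[0,1]^d$ by some $B=2^{N^{O(1)}}$. It follows that, for some $\kappa=2^{-N^{O(1)}}$,
$$\text{every }z\in\Omega\text{ has a }v\in V\text{ with }\min_j|g_j(z+\delta v)|\ge2\kappa.\tag{A.1}$$

Define
$$w(z)=2^s\sum_{v\in V}\sum_{\varsigma\in\Sigma}\prod_{j=1}^sH\big(\varsigma_jg_j(z+\delta v)\big).$$
If $\operatorname{dist}(z,Y)\le2\delta$, the whole grid lies in $A$. The point given by (A.1), with its own sign vector, contributes a product of at least $2^{-s}$. Thus $w(z)\ge1$.

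If $\operatorname{dist}(z,Y)>4\delta$, the grid misses $A$. Every product then has a factor with a nonpositive argument, so $w(z)\le2^s|V||\Sigma|9^{-\nu}$. This is at most $\tau$ for some $\nu=N^{O(1)}$. With these parameters $w$ is moderate. ∎

### A.3 Proof of Theorem 1

We prove the bound with $5\gamma$ in place of $\gamma$. All estimates hold for large $N$, uniformly in $S=mk\le N$.

**Correction.** For $x\in Z$ and $j\le k$, the map $F^j-F^jx$ is holomorphic and bounded by 1 on the polydisc of radius $R$ about $x$. Cauchy's estimates show that $J^j_x$ is moderate. Applied along complex lines through $x$, they also give
$$|J_x^j(y)-F^jy|\le2^{-N^2}\qquad\text{for }|y-x|\le R/2 .$$
Since $m$ is constant, every $b_{i,n}$ is a moderate polynomial map.

Suppose that $\operatorname{dist}(z,Y_i)\le4\delta$, and let $e_a=|b_{i,ak}(z)-F^{ak}z|$. If $e_a\le R/4$, then Proposition 1(b) places $b_{i,ak}(z)$ within $R/2$ of $F^{ak}x_i$. All errors in the next sub-interval are then at most $L^ke_a+2^{-N^2}$. As $e_0=0$ and $mL^N2^{-N^2}\le R/4$, induction gives
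$$|b_{i,n}(z)-F^nz|\le mL^N2^{-N^2},\qquad n\le S.\tag{A.2}$$

**One block.** Let $\operatorname{dist}(z,Z)\le\delta$. Some $Y_i$ is within $2\delta$ of $z$. Hence $\sum_iw_i(z)\ge1$, and $F^nz\in\Omega$ for $n\le S$.

Indices with $\operatorname{dist}(z,Y_i)\le4\delta$ obey (A.2). The others contribute at most $M\tau2^{N^{O(1)}}$ to the error of (3.2), because the $b_{i,n}$ are moderate. Since $M=2^{O(N)}$, some $\tau=2^{-N^{O(1)}}$ makes this at most $2^{-N^2}$. Therefore
$$|\Psi_n(z)-F^nz|\le2^{-N^2/2},\qquad n\le S.\tag{A.3}$$
The functions $w_i$ and $w_ib_{i,n}$ are evaluated in parallel and summed by binary trees. One block has span at most $(h+3\gamma)S+C_1\log N$ and work $MN^{O(1)}$, with $C_1$ independent of $S$.

**Chaining.** An input error $E\le\delta$ becomes at most $L^nE+2^{-N^2/2}$ after $n$ steps of a block. By induction over the blocks, all errors up to time $N$ are at most $NL^N2^{-N^2/2}$. This is smaller than both $2^{-N}$ and $\delta\ge\rho_0L^{-2N}/48$, which closes the induction.

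Let $S$ be the least multiple of $m$ above $(C_1/\gamma)\log N$. Then $M=N^{O(1)}$, and the total span is at most
$$\lceil N/S\rceil(h+4\gamma)S\le(h+5\gamma)N .\qquad ∎$$

### A.4 Proof of Theorem 2

**Lemma 3 (Counting).** *Let $\varepsilon\le1$, and let $X\subset Z$ be $(N,4\varepsilon)$-separated and contained in an affine $u$-plane. Suppose that each coordinate of each $F^n$, $0\le n\le N$, is approximated on $X$ within $\varepsilon$ by a quotient $p/q$ with $\deg p,\deg q\le\Delta$ and $q\ne0$ on $X$, where $\Delta\ge1$. Then $|X|\le(CN\Delta/\varepsilon)^u$.*

*Proof.* Choose $O(1/\varepsilon)$ levels $c$, spaced by $\varepsilon$, that span the values of the approximants on $X$ and avoid those values. Any two points of $X$ differ by more than $2\varepsilon$ in some approximant. The $O(N/\varepsilon)$ polynomials $q(p-cq)$ therefore take distinct strict sign vectors at distinct points of $X$. Apply Warren's theorem on the plane. ∎

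The next lemma moves separated orbits onto a plane of the unstable dimension. This is what removes the factor $d$.

**Lemma 4 (Slicing).** *Let $F$ be a diffeomorphism onto its image. Let $\mu$ be ergodic, with $\mu(\operatorname{int}Z)>0$ and $u=u_\mu\ge1$. For every $\gamma>0$ there is $\varepsilon>0$ such that, for all large $N$, some affine $u$-plane contains an $(N,4\varepsilon)$-separated subset of $Z$ with at least $2^{(h_\mu-\gamma)N}$ points.*

*Proof.* Let $\alpha=\gamma/(9d+2)$. Write $x_n=F^nx$, $A_n=\mathsf DF(x_n)$ and $\Phi(n,j)=\mathsf DF^n(x)\,\mathsf DF^j(x)^{-1}$.

We use Oseledets' theorem with tempered constants (Barreira and Pesin, 2007). For almost every $x$ there is an invariant splitting $E^+\oplus E^-$ into directions with positive and nonpositive exponents. For some finite measurable $C(x)$ and all $N$, its projections $\pi_j^\pm$ at $x_j$ satisfy
$$\|\Phi(n,j)\pi_j^-\|\le C(x)2^{\alpha N}\quad(0\le j\le n\le N),\qquad \|\Phi(n,j)\pi_j^+\|\le C(x)2^{\alpha N}\quad(0\le n\le j\le N).$$
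Each $E^-(x)$ has a complementary coordinate $u$-plane. We can therefore fix such a plane $E$, a constant $C$ and a set $G\subset Z$ of positive measure such that, for all $x\in G$:

- $C(x)\le C$ and $\operatorname{dist}(x,\mathbb R^d\setminus Z)\ge1/C$;
- the projection $\Theta$ onto $E^-(x)$ along $E$ exists and has norm at most $C$.

Katok's entropy formula (1980, Theorem 1.1) concerns the least number of $\operatorname{dist}_N$-balls of radius $\varepsilon$ that cover a set of any fixed measure in $(0,1)$. It states that the lower exponential growth rate of this number tends to $h_\mu$ as $\varepsilon\to0$. Hence, for small $\varepsilon$ and all large $N$, the set $G$ contains an $(N,5\varepsilon)$-separated set of at least $2^{(h_\mu-\alpha)N}$ points.

Put $W=2^{3\alpha N}$. By the pigeonhole principle, this separated set has a subset $X$ of diameter at most $W^{-3}$ with $|X|\ge2^{(h_\mu-\gamma)N}$. Fix $x_*\in X$.

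We move each $x\in X$ to the plane $x_*+E$ by solving a boundary value problem. For $v=(v_0,\dots,v_N)$ define
$$\begin{aligned}
e_j&=F(x_{j-1}+v_{j-1})-x_j-A_{j-1}v_{j-1},\\
\tilde v_n&=\sum_{j=1}^n\Phi(n,j)\pi_j^-e_j-\sum_{j=n+1}^N\Phi(n,j)\pi_j^+e_j,\\
(\mathcal Tv)_n&=\tilde v_n+\Phi(n,0)\,\Theta\,(x_*-x-\tilde v_0).
\end{aligned}$$
Direct substitution gives $(\mathcal Tv)_{n+1}=A_n(\mathcal Tv)_n+e_{n+1}$ and $x+(\mathcal Tv)_0\in x_*+E$.

We have $|e_j|=O(|v|^2)$ and $N2^{2\alpha N}=o(W)$. Thus $|\mathcal Tv|\le W(W^{-3}+|v|^2)$ for large $N$, and $\mathcal T$ maps the ball $|v|\le2W^{-2}$ into itself. Brouwer's theorem gives a fixed point $v$. The point $y=x+v_0$ lies in $Z\cap(x_*+E)$ and satisfies $F^ny=x_n+v_n$ for $n\le N$. Since $4W^{-2}<\varepsilon$ for large $N$, the points $y$ are $(N,4\varepsilon)$-separated. ∎

*Proof of Theorem 2.* Use either (2.2), with $\liminf$ and $u=d$, or Lemma 4. We obtain $\varepsilon>0$ and $u\ge1$ such that, for all large $N$, some affine $u$-plane contains an $(N,4\varepsilon)$-separated set $X\subset Z$ with
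$$|X|\ge2^{u(\underline h-\gamma/2)N}.\tag{A.4}$$
Write every value in a circuit as a fraction, without cancelling. Each operation at most doubles the degrees. Denominators do not vanish on $Z$, because the circuit never divides by zero there. A circuit of span $D$ and accuracy $\varepsilon$ thus satisfies Lemma 3 with $\Delta=2^D$. Comparison with (A.4) gives $D\ge(\underline h-\gamma/2)N-O(\log N)$. ∎

### A.5 Proof of Corollary 1

Theorems 1 and 2 give $h/d\le\underline h\le\sigma^-\le\sigma^+\le h$. This proves the first two claims and the case $d=1$.

In the dissipative cases every invariant measure gives full mass to $\operatorname{int}Z$. Let $\mu$ be ergodic with $h_\mu>0$. The inequality of Ruelle (1978) bounds $h_\mu$ by the sum of the positive exponents. Applied to $F$ and $F^{-1}$, it shows that $\mu$ has both a positive and a negative exponent. In the plane this gives $u_\mu=1$.

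For a flow, $\mathsf DF^n(x)f(x)=f(F^nx)$. Since $h_\mu>0$, we have $f\ne0$ almost everywhere. By recurrence, the direction of $f$ has exponent zero. Thus $u_\mu=1$ in $\mathbb R^3$ as well. The variational principle $h=\sup_{\mu\text{ ergodic}}h_\mu$ (Walters, 1982, Chapter 8) now gives $\underline h=h$. ∎

### A.6 Proof of Theorem 3

**(i)** Take $\varepsilon$ and $X$ as in (A.4), and let the program have $D$ rounds. We may assume $D\le N^2$.

Replace each primitive of the second kind by its rational approximant. Replace each comparison by $x\mapsto H(x+\xi)$, where $H$ is given by Lemma 2 with $B=2^\beta$, $\nu=\lceil\beta\rceil$ and $\kappa=2^{-\beta}/(2PD)$. The offsets $\xi$ are independent and uniform in $[-2^{-\beta},2^{-\beta}]$. All primitives are now rational of degree at most $q=N^{O(1)}$.

Fix an input in $X$, and examine the comparisons in the order of their rounds. Until some shifted argument falls in $(0,2\kappa)$, the new computation is an allowed perturbation of the original one. In particular, all its arguments lie in their domains. Given the earlier offsets, the next comparison falls in this interval with probability at most $2^\beta\kappa=1/(2PD)$. The outputs therefore have error at most $\varepsilon$ with probability at least $1/2$. Fix offsets that succeed in this way on at least half of $X$.

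Suppose that all values computed so far are fractions of degree at most $\Delta$ over a common denominator. The same is true of their affine combinations. Each primitive returns a fraction of degree at most $q\Delta$. After the round, all values are therefore fractions of degree at most $(1+Pq)\Delta$ over a new common denominator, which does not vanish at the successful inputs. Lemma 3 with $\Delta=(1+Pq)^D$ gives
$$D\log(1+Pq)\ge(\underline h-\gamma/2)N-O(\log N),$$
which implies (i).

**(ii)** Rescale $\Omega$ affinely into $[5/4,7/4]^d$. One block (3.2) takes four rounds, which compute:

1. the logarithms of the coordinates;
2. all monomials of degree up to $N^{O(1)}$, as exponentials;
3. the quotients $w_i$ and $w_ib_{i,n}$;
4. the quotients $\Psi_n$.

This needs $MN^{O(1)}$ processors. All coefficients, values, numbers of summands and reciprocals of denominators are bounded by $2^{N^{O(1)}}$. The four rounds thus amplify small perturbations by at most $2^{N^{O(1)}}$. For a suitable $\beta=N^{O(1)}$, all arguments stay in their domains and (A.3) holds with twice the error. The chaining argument is unaffected.

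Let $S$ be the largest multiple of $m$ not exceeding $\min\{N,\log P/(h+4\gamma)\}$. Then
$$MN^{O(1)}\le P^{(h+3\gamma)/(h+4\gamma)}N^{O(1)}\le P$$
if $P\ge N^C$ with $C$ large. The number of rounds is $4\lceil N/S\rceil\le4(h+5\gamma)N/\log P+8$. Replace $\gamma$ by $\gamma/5$. ∎

### A.7 Proof of Theorem 4

An *arc chart* of length $n$ is a sequence of maps $v_0,\dots,v_n$, holomorphic on $\{t\in\mathbb C^d:|t|\le2\}$, with values within $\rho_0/2$ of $Z$. For real $t$ we require the values to be real and to satisfy $v_{j+1}=F(v_j)$. The chart *covers* the orbit segments obtained from $t\in[-1,1]^d$. All segments of length one in $Z$ are covered by $O(1)$ charts.

**Charts near $\Gamma$.** We claim that, for a small neighborhood $U$ of $\Gamma$, all orbit segments in $U$ of length at most $N$ are covered by $N^{O(1)}$ arc charts. For small $U$, each such segment stays near a single component of $\Gamma$.

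Let $\mathcal R(y)=Ay+O(|y|^2)$ be an analytic map with a hyperbolic fixed point at 0. Let $\pi^-$ and $\pi^+$ be its stable and unstable projections. A sequence $y_0,\dots,y_n$ is an orbit with $\pi^-y_0=\xi$ and $\pi^+y_n=\eta$ exactly when
$$y_j=A^j\xi+A^{j-n}\eta+\sum_{i=1}^jA^{j-i}\pi^-e_i-\sum_{i=j+1}^nA^{j-i}\pi^+e_i,\qquad e_i=\mathcal R(y_{i-1})-Ay_{i-1}.$$
The coefficients decay geometrically. For small complex $(\xi,\eta)$, the right side is therefore a contraction of a small complex ball in the maximum norm, with both radii independent of $n$. Thus all sufficiently small orbit segments are values of one uniformly bounded holomorphic function of $(\xi,\eta)$. At an equilibrium, take $\mathcal R=F$ and rescale the parameters. This gives one chart for each length.

At a periodic orbit, let $\mathcal R$ be the return map to an affine transversal and let $T$ be the return time. Both are analytic. A segment in $U$ starts at a point $z=\phi_\vartheta(y_0)$, with $y_0$ on the transversal and $0\le\vartheta\le2T(0)$. Its successive returns $y_0,\dots,y_{n'}$, where $n'=O(N)$, are holomorphic functions of $(\xi,\eta)$ as above. If $i_j$ indexes the last return up to time $j$, then
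$$F^jz=\phi_{s_j}(y_{i_j}),\qquad s_j=j+\vartheta-\sum_{i<i_j}T(y_i)\in[0,2T(0)].$$
Hold the indices $i_j$ fixed. Then $s_j$ is holomorphic in $(\xi,\eta,\vartheta)$, with derivative $O(N)$. For large $N$, the formula therefore defines an arc chart on the polydisc of radius $2N^{-2}$ about the given parameter, after rescaling. For each length and each $n'$, take these charts at a maximal $N^{-2}$-separated set of the parameters that occur. This proves the claim.

**Matching conditions.** By (4.1), every orbit of length $N$ in $Z$ is a concatenation of $O(1)$ segments, each either of length one or contained in $U$. It is therefore described by one of $N^{O(1)}$ sequences of charts. Cut the joint parameter cube of each sequence into closed cubes $Q$ of side $N^{-2}$. By Cauchy's estimates, all chart values vary by $O(N^{-2})$ on $Q$. Index the resulting $M=N^{O(1)}$ cubes by $i$. Let $c_{i,n}$ be the chart value at time $n$ at the center of the $i$-th cube.

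Set $\delta=2^{-N^2/2}$. Replace the first and last maps of each chart by their Taylor polynomials of degree $N^2$, at a cost of $O(2^{-N^2})$. Let $Y_i$ be the set of polynomial starting points for those parameters in the $i$-th cube at which consecutive polynomial endpoints match within $\delta$. Discard empty sets. Each $Y_i$ satisfies the hypothesis of Proposition 2, and every $z\in Z$ is within $\delta$ of some $Y_i$.

Suppose that $z\in Z$ is within $4\delta$ of $Y_i$. Then some parameter in the $i$-th cube gives exact orbit segments that start within $5\delta$ of $z$ and have $O(1)$ jumps, each of size at most $2\delta$. The orbit of $z$ stays within $O(L^N\delta)$ of them. Hence $|F^nz-c_{i,n}|=O(N^{-2})$ for all $n\le N$.

Take the gates $w_i$ with $\tau=N^{-2}/M$ and return $\sum_iw_ic_{i,n}/\sum_iw_i$. The error is $O(N^{-2})$, the span is $O(\log N)$, and the work is $N^{O(1)}$. ∎

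## B Additional Theoretical Results

### B.1 Both Ends of the Range Occur

Let $F_0$ be an analytic interval map with entropy $h_0>0$. The product of $d$ copies of $F_0$ has entropy $dh_0$. The product of one copy with the identity on $[0,1]^{d-1}$ has entropy $h_0$. Both have span rate $h_0$. For the upper bound, treat the coordinates in parallel. For the lower bound, fix all inputs but the first.

### B.2 Finite Smoothness Does Not Suffice

For $r\ge1$ the function $g(x)=x^{2r+1}\sin(1/x)$, with $g(0)=0$, is of class $C^r$. Put $w=y-g(x)$ and consider
$$\dot x=0,\qquad \dot y=w-w^3\qquad\text{on }Z=\{0\le x\le1,\ |w|\le1\}.$$
This flow is conjugate to the product of the identity with a scalar flow, so $h=0$.

Start from $y=0$ and $x=1/(\pi(j+\frac12))$ for $j\ge1$. The initial values $w_0$ alternate in sign, and
$$w(N)^2=\frac{w_0^2e^{2N}}{1+w_0^2(e^{2N}-1)}\ge\frac12\qquad\text{whenever }|w_0|\ge e^{-N}.$$
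Thus $y(N)$ alternates in sign, with $|y(N)|>0.6$, at no fewer than $ce^{N/(2r+1)}$ points of a line, for some $c>0$ and large $N$. A circuit of span $D$ changes sign at most $2^{D+1}$ times along a line. Hence $D(N,1/2)=\Omega(N)$, although the entropy is zero.

### B.3 Division Is Necessary

For $\dot z=z(1-z)$ on $[0,1]$ we have $F^n(z)=ze^n/(1+z(e^n-1))$. So $h=0$ and the span is constant.

A circuit without division computes a polynomial $p$ of degree at most $2^D$. If $p$ approximates $F^N$ within $1/8$, then $|p|\le9/8$ and $p(e^{-N})-p(0)\ge1/4$. Markov's inequality $\max|p'|\le2(\deg p)^2\max|p|$ on $[0,1]$ gives $2^D\ge e^{N/2}/3$.

On a polynomial vector field, the direct Newton iteration with a fixed-step explicit solver and a polynomial initial guess uses no division. It therefore needs linear span to solve this equation for all inputs, whereas the gated layer of Theorem 4 has span $O(\log N)$.
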